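# The vector partition problem with a growing number of parts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *partition problem* asks for a partition of $n$ vectors in $d$-space into $p$ parts that maximizes a convex function of the part sums. Onn and Schulman showed that, for fixed $p$ and $d$, the associated polytope has $O(n^{d(p-1)-1})$ vertices and the problem can be solved with that many operations. We determine the dependence on $p$. For every fixed $d\ge3$, uniformly in $p\ge2$ and $n\ge d(p-1)-1$, the maximum number of vertices for $n$ nonzero vectors is
$$n^{d(p-1)-1}\big/(p!)^{\lceil d/2\rceil}$$
up to a factor $2^{O(p)}$. The same expression gives the deterministic complexity of the problem when the objective is presented by an evaluation oracle. Up to factors $2^{O(p)}$, the coefficient of $n^{d(p-1)-1}$ is smaller than that of Onn and Schulman by $(p!)^{d+\lceil d/2\rceil}$, and smaller than that of the sharp bound for general Minkowski sums by $(p!)^{\lceil d/2\rceil}$. When $d$ also grows, our upper and lower bounds differ by a factor $\min\{d,\log_2(2p)\}^{O(dp)}$.

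*Mathematics Subject Classifications:* 05A, 52B, 52C, 68Q, 68U, 90C

*Keywords:* partition polytope, convex maximization, upper bound theorem, random sampling, sample compression, power diagram

## 1 Introduction

Let $A$ be a set of $n$ nonzero vectors in $\mathbb R^d$. An ordered partition $\pi=(\pi_1,\dots,\pi_p)$ of $A$, with empty parts allowed, is summarized by the $d\times p$ matrix $A^\pi$ whose $j$th column is the sum of the vectors in $\pi_j$. The *partition problem* is to maximize $\psi(A^\pi)$ over all $\pi$, where $\psi$ is a convex function presented by an evaluation oracle. For applications, which include clustering, see Onn and Schulman (2001).

The maximum is attained at a vertex of the *partition polytope* $\mathcal P_A^p$, the convex hull of the matrices $A^\pi$. A partition is *extremal* if its matrix is a vertex. Let $e_{p,d}(n)$ be the largest number of extremal $p$-partitions of a set of $n$ nonzero vectors in $\mathbb R^d$, and put
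$$N:=d(p-1)-1 .$$

Hwang, Onn and Rothblum (1999) proved that $e_{p,d}(n)=O(n^{d\binom p2})$ for fixed $p,d$. Onn and Schulman (2001) refined the normal fan of $\mathcal P_A^p$ by that of a zonotope and obtained
$$e_{p,d}(n)\le 2\sum_{i=0}^{N}\binom{n\binom p2-1}{i}=O(n^N),\tag{1}$$
together with an algorithm of the same order. Since $\mathcal P_A^p$ is a Minkowski sum of $n$ simplices and has dimension at most $N+1$, general results on such sums also apply. The sharp one, due to Montúfar, Ren and Zhang (2022, Theorem 3.6) and extending Weibel (2012), gives
$$e_{p,d}(n)\le\binom{n-1}{N}+\sum_{i=0}^N\binom ni(p-1)^i.\tag{2}$$
Fukuda, Onn and Rosta (2003) showed how to list the vertices in polynomial time per vertex.

In the other direction, Aviran, Lev-Tov, Onn and Rothblum (2002) found the order of growth when $p=2$ or $d=2$. Aviran and Onn (2002) proved the lower bound $\Omega(n^{\lfloor (d-1)/2\rfloor p})$. Recently Liu and Li (2026), studying multiclass linear predictors, constructed for $p,d\ge3$ a set of $N$ points, each of which can be switched independently between two parts. Replacing their points by clusters, as we do in Proposition 2.6, shows that the exponent $N$ cannot be lowered.

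What these results leave open is the dependence on $p$. It matters because the problem is NP-hard when $p$ varies, even in fixed dimension (Hwang, Onn and Rothblum (1999)). For fixed $d$, and up to factors $2^{O(p)}$, the coefficient of $n^N$ is $(p!)^d$ in (1) and $1$ in (2). We show that the true coefficient is $(p!)^{-\lceil d/2\rceil}$. This follows from an estimate that is uniform in all three parameters.

**Theorem 1.1** *There is an absolute constant $\beta$ with the following property. For $d\ge3$, $p\ge2$ and $n\ge N$, put*
$$M:=(p!)^{\lfloor d/2\rfloor}\binom nN,\qquad L:=\min\{d,\log_2(2p)\}.$$
*Then*
$$11^{-dp}\,M\ \le\ e_{p,d}(n)\ \le\ L^{\beta dp}\,M .$$

For example, let $d$ be fixed and let $n\ge N$ be proportional to $p$. Then (1) and (2) bound $\log e_{p,d}(n)$ by $2dp\log p+O(p)$ and $dp\log p+O(p)$ respectively. Its true value is $\lfloor d/2\rfloor p\log p\pm O(p)$.

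In Section 3 we obtain the following consequences for every fixed $d\ge3$, all $p\ge2$ and all $n\ge N$.

**Corollary 3.1:** The number $e_{p,d}(n)$ equals $n^N/(p!)^{\lceil d/2\rceil}$ up to a factor $2^{O(p)}$.

**Corollary 3.2:** A sequence of matrices $A^\pi$ that includes all vertices of $\mathcal P^p_A$ can be generated with $2^{O(p)}n^N/(p!)^{\lceil d/2\rceil}$ arithmetic operations.

**Corollary 3.3:** The partition problem can be solved with that many operations and oracle queries. This is optimal for deterministic algorithms up to a factor $2^{O(p)}$.

Corollary 3.4 transfers the bounds to power diagrams, and the algorithm to partitions with restricted part sizes.

The idea of the upper bound is as follows. In an extremal partition each part has a linear score function, and each point goes to the part that scores highest. If the score functions of a random sample of the parts were known, every other part would lie in a small cap of a known configuration. The upper bound theorem for polytopes would then limit the number of choices for that part. The score functions are too expensive to record. We replace them by a canonical substitute, which is determined by combinatorial data on only half of the parts, and we describe that data recursively.

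The tools are classical. We use the random sampling of Clarkson and Shor (1989) and Seidel's (1995) proof of the asymptotic upper bound theorem. We also use compression by a point of least norm, which Daniely and Shalev-Shwartz (2014) applied to multiclass linear predictors. The lower bound uses independent ties, as Liu and Li do. Its new feature is that a single set of $N$ points carries $((p-2)!)^{\lfloor d/2\rfloor}$ different systems of such ties.

Two questions remain. When $p$ and $d$ both tend to infinity, our bounds do not match to within $2^{O(dp)}$. Can $L$ be replaced by an absolute constant? And for fixed $d$, what is the base of the exponential factor left undetermined by Corollary 3.1?

## 2 Extremal Partitions and Sampled Parts

Throughout, $d\ge3$, $p\ge2$, $m:=\lfloor d/2\rfloor$ and $[k]:=\{1,\dots,k\}$. The numbers $N,M,L$ are as above, so $N\ge2$ and $L\ge2$. From now on the constants in $O(\cdot)$ are absolute, and those in $O_d(\cdot)$ depend only on $d$. The columns of a matrix $C\in\mathbb R^{d\times p}$ are $c_1,\dots,c_p$.

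We use the inequality $\sum_{i\le r}\binom ki\le(\mathrm ek/r)^r$ for $k\ge r$. It implies that, for $k\ge r$, an arrangement of at most $k$ hyperplanes in $\mathbb R^r$ has at most $(\mathrm ek/r)^r$ regions.

We regard a partition as a map $\pi:A\to[p]$. By Lemma 2.1 of Onn and Schulman (2001) and the remark following it, extremal partitions are in bijection with vertices of $\mathcal P_A^p$, and $\pi$ is extremal if and only if some $C$ satisfies
$$\langle a,c_{\pi(a)}\rangle>\langle a,c_j\rangle\qquad\text{for all }a\in A\text{ and }j\ne\pi(a).\tag{3}$$
The algorithm of Section 3 needs a slightly more general setting.

**Score System.** A *score system* with $n$ rows is an array of nonconstant affine functions $f_{ij}:\mathbb R^d\to\mathbb R$, for $i\in[n]$ and $j\in[p]$. A matrix $C$ gives part $j$ the *score* $f_{ij}(c_j)$ in row $i$. A map $\pi:[n]\to[p]$ is a *labeling*, with *witness* $C$, if $\pi(i)$ is the unique part of highest score in every row $i$. We write $\Lambda$ for the largest number of labelings of a score system with at most $2dp$ rows.

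Our main task is to bound $\Lambda$. We begin with two standard lemmas, proved here in the form we need. The *least point* of a nonempty polyhedron is its unique point of minimum Euclidean norm.

**Lemma 2.1** *Let $K_j$, $j\in J$, be finitely many polyhedra in $\mathbb R^r$ whose intersection is nonempty, with least point $x^*$. There is a set $B\subseteq J$ with $|B|\le r$ such that $x^*$ is the least point of $\bigcap_{j\in B'}K_j$ whenever $B\subseteq B'\subseteq J$.*

*Proof.* By the optimality conditions, $x^*$ is a nonnegative combination of inward normals of inequalities tight at $x^*$. By Carathéodory's theorem, at most $r$ of them suffice. Let $B$ index polyhedra from which these inequalities come. The same combination certifies optimality for every $B'$. □

A *positive set* of a family of affine functions $g_i$ is a set $\{i:g_i(x)>0\}$, where $x$ is a point at which no $g_i$ vanishes. The next lemma is a crude form of the Clarkson–Shor bound, with explicit dependence on the dimension.

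**Lemma 2.2** *Let $n\ge r\ge2$ and $k>0$. A family of at most $n$ affine functions on $\mathbb R^r$ has at most*
$$2\,(3\mathrm en/r)^{\lfloor r/2\rfloor}\,\bigl(2\mathrm e(1+k/r)\bigr)^r$$
*positive sets of size at most $k$.*

*Proof.* Pad the family to $n$ functions with copies of the constant $-1$. A small perturbation preserves all positive sets, so we may assume that the zero sets are hyperplanes in general position. Let $V$ be the number of vertices of their arrangement at which at most $k$ functions are positive. Every region has a vertex, and every vertex touches $2^r$ regions. So the number we seek is at most $2^rV$.

Keep each function independently with probability $q=r/(r+k)$, and let $Q$ be the polyhedron on which all kept functions are nonpositive. Each of the $V$ vertices is a vertex of $Q$ with probability at least $q^r(1-q)^k\ge(\mathrm e(1+k/r))^{-r}$.

Put $\mu=\lfloor r/2\rfloor$ and take a linear function that is constant on no edge of $Q$. At each vertex of $Q$, either at least $r-\mu$ edges ascend or at least $r-\mu$ edges descend. The vertex is therefore the unique lowest or highest point of a face cut out by at most $\mu$ of the hyperplanes. Hence $Q$ has at most $2\sum_{i\le\mu}\binom ni\le2(3\mathrm en/r)^\mu$ vertices. Taking expectations proves the lemma. □

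Now fix a score system with $n$ rows. Call $C$ *generic* if the scores within each row are distinct. Every labeling has a generic witness. For generic $C$ and nonempty $E\subseteq[p]$, define
$$Y_j(E):=\Bigl\{i\in[n]:\ f_{ij}(c_j)\ge\max_{k\in E}f_{ik}(c_k)\Bigr\},\qquad j\in[p].$$
The sets $Y_j(E)$ with $j\in E$ record which part of $E$ is best in each row. In particular, the sets $Y_j([p])$ are the parts of the labeling. Let $r_i$ be the number of $j\in[p]$ with $i\in Y_j(E)$, and put
$$W(E):=\sum_{i=1}^n\binom{r_i+1}{2}\ \ge\ \sum_{j=1}^p|Y_j(E)|.$$

**Lemma 2.3** *(a) If $C$ is generic and $E$ is a uniformly random $s$-subset of $[p]$, where $1\le s\le p$, then the expectation of $W(E)$ is at most $n(p/s)^2$.*

*(b) Fix nonempty sets $E'\subseteq E\subseteq H\subseteq[p]$ and a number $w\ge d|H|$. Let $C$ range over the generic matrices that satisfy $W(E')\le w$ and have a prescribed tuple $(Y_j(E'))_{j\in H}$. Then $(Y_j(E))_{j\in H}$ takes at most $(\mathrm ew/(d|H|))^{d|H|}$ values.*

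*Proof.* (a) We have $r_i\ge k$ exactly when $E$ misses the $k-1$ best parts of row $i$. This has probability at most $(1-s/p)^{k-1}$. So the expectation of $\binom{r_i+1}2$ is at most $\sum_{k\ge1}k(1-s/p)^{k-1}=(p/s)^2$.

(b) The prescribed tuple determines the sets $U_i=\{j\in H:i\in Y_j(E')\}$. The best part of $E$ in row $i$ lies in $U_i$, and so does every part of $H$ that beats it. Thus $(Y_j(E))_{j\in H}$ is determined by the signs of $f_{ij}(c_j)-f_{ik}(c_k)$ for $i\in[n]$ and $j<k$ in $U_i$. These differences define at most $w$ hyperplanes in $\mathbb R^{d|H|}$. □

We can now prove the main estimate.

**Theorem 2.4** *We have $\Lambda\le(p!)^m\,L^{O(dp)}$.*

*Proof.* Since $p^p\le \mathrm e^pp!$, it suffices to prove the bound $p^{mp}L^{O(dp)}$. By repeating rows we may assume that the system has exactly $n=2dp$ rows. Fix a generic witness for each labeling. The sets $Y_j(E)$ and numbers $W(E)$ of a labeling always refer to this witness. Let $\delta>0$ be the smallest gap between two scores in a row, over all the chosen witnesses.

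We first prove the bound $p^{mp}d^{O(dp)}$, in four steps.

*Step 1: nested samples.* Put $p_t=\lfloor p/2^t\rfloor$ and $\lambda_t=2^td$. Let $\tau$ be the least $t\ge0$ with $p_t\le2d+1$. For $1\le t\le\tau$ put
$$s_t=\Bigl\lfloor\frac{p_t}{d+1}\Bigr\rfloor\ge1,\qquad w_t=2^tn\,(p/s_t)^2 .$$
Since $p/p_t\le2^{t+1}$ and $p/s_t\le2^{t+1}(d+1)$, we have
$$dp\ \le\ w_{t+1}\ \le\ dp_t\,\lambda_t^{O(1)}\qquad(0\le t<\tau).\tag{4}$$

Consider one labeling. Order $[p]$ at random and let $E_t$ consist of the first $s_t$ parts. By Lemma 2.3(a) and Markov's inequality, $W(E_t)>w_t$ has probability at most $2^{-t}$. As $\sum_{t=1}^\tau2^{-t}<1$, we can attach to the labeling a chain
$$[p]=E_0\supseteq E_1\supseteq\dots\supseteq E_\tau,\qquad |E_t|=s_t,\quad W(E_t)\le w_t\quad(1\le t\le\tau).$$

*Step 2: substitutes for the sampled columns.* For $1\le t\le\tau$, let $\rho_t(i)$ be the best part of $E_t$ in row $i$. For $j\notin E_t$, let $K_j^t$ be the set of all $x=(x_k)_{k\in E_t}\in\mathbb R^{ds_t}$ for which some $z\in\mathbb R^d$ satisfies
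$$f_{ij}(z)-f_{i,\rho_t(i)}(x_{\rho_t(i)})\ \begin{cases}\ \ge\delta&\text{for all }i\in Y_j(E_t),\\ \ \le-\delta&\text{for all }i\notin Y_j(E_t).\end{cases}$$
This set is a projection of a polyhedron, hence a polyhedron. It contains the point $(c_k)_{k\in E_t}$ given by the witness. It depends on the labeling only through $E_t$, $\rho_t$ and $Y_j(E_t)$.

We now attach to the labeling a second chain $[p]=H_0\supseteq\dots\supseteq H_\tau$, with $|H_t|=p_t$ and $E_t\subseteq H_t$. Given $H_{t-1}$, let $x^t$ be the least point of $\bigcap_{j\in H_{t-1}\setminus E_t}K_j^t$. Since $s_t+ds_t\le p_t$, Lemma 2.1 gives a set $H_t$ of size $p_t$, with $E_t\subseteq H_t\subseteq H_{t-1}$, such that
$$x^t\text{ is also the least point of }\bigcap_{j\in H_t\setminus E_t}K_j^t.\tag{5}$$

Both $E_t$ and $H_t$ are subsets of $H_{t-1}$, so there are at most $\prod_t4^{p_{t-1}}\le16^p$ pairs of chains. Fix one pair, and consider only the labelings to which it is attached. For each of them put
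$$X_t:=(Y_j(E_t))_{j\in H_t}\qquad(0\le t\le\tau).$$
Then $X_0$ is the labeling itself.

*Step 3: from $X_{t+1}$ to $X_t$.* Let $0\le t<\tau$ and fix the value of $X_{t+1}$. It determines $\rho_{t+1}$ and the polyhedra $K^{t+1}_j$ for $j\in H_{t+1}\setminus E_{t+1}$. By (5), it therefore determines $x^{t+1}$. Write $\rho=\rho_{t+1}$, $x=x^{t+1}$ and $J=H_t\setminus H_{t+1}$, and note that $|J|\ge p_t/2$.

For every $j\in J$ we have $x\in K_j^{t+1}$. So $Y_j(E_{t+1})$ is a positive set of the $n$ functions
$$z\mapsto f_{ij}(z)-f_{i,\rho(i)}(x_{\rho(i)}),\qquad i\in[n],$$
on $\mathbb R^d$, and these functions are now fixed.

Put $k_j=\lfloor|Y_j(E_{t+1})|/d\rfloor+1$ and $b=1+w_{t+1}/(d|J|)$. Then $\sum_{j\in J}k_j\le b|J|$, and $b\le\lambda_t^{O(1)}$ by (4). There are at most $(\mathrm eb)^{|J|}$ such vectors $(k_j)$ of positive integers. For each of them, Lemma 2.2 and the inequality of arithmetic and geometric means bound the number of tuples $(Y_j(E_{t+1}))_{j\in J}$ by
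$$\prod_{j\in J}2(6\mathrm ep)^m\bigl(2\mathrm e(1+k_j)\bigr)^d\ \le\ \Bigl(2(6\mathrm ep)^m\bigl(2\mathrm e(1+b)\bigr)^d\Bigr)^{|J|}.$$
Once this tuple is chosen, $Y_j(E_{t+1})$ is known for all $j\in H_t$. Apply Lemma 2.3(b) to $E_{t+1}\subseteq E_t\subseteq H_t$ with $w=w_{t+1}$. By (4), it leaves at most $\lambda_t^{O(dp_t)}$ choices for $X_t$. Altogether, each value of $X_{t+1}$ is compatible with at most
$$p^{\,m(p_t-p_{t+1})}\,\lambda_t^{O(dp_t)}$$
values of $X_t$.

*Step 4: the total.* The tuple $X_\tau$ is determined by a region of an arrangement of at most $np_\tau^2$ hyperplanes in $\mathbb R^{dp_\tau}$. So it takes at most $(2\mathrm epp_\tau)^{dp_\tau}$ values. This is $\lambda_\tau^{O(dp_\tau)}$, because $pp_\tau\le2^{\tau+1}(2d+1)^2$. The number of labelings is therefore at most
$$16^p\,p^{mp}\prod_{t\ge0}(2^td)^{O(dp/2^t)}=p^{mp}\,d^{O(dp)}.$$

It remains to treat the case $L=\log_2(2p)<d$. Here a single sample suffices. Put $s=\lceil p/L\rceil$. Since $2\le L\le p$, we have $s\le2p/L\le p$. By Lemma 2.3(a), each labeling has an $s$-set $E$ with $W(E)\le nL^2$. There are at most $2^p$ choices of $E$.

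Let $\rho(i)$ be the best part of $E$ in row $i$. Counting regions as in Step 4, there are at most $(2\mathrm eps)^{ds}\le(2p)^{3ds}\le2^{6dp}$ choices of $\rho$. Given $E$ and $\rho$, consider the affine functions
$$C\mapsto f_{ij}(c_j)-f_{i,\rho(i)}(c_{\rho(i)}),\qquad i\in[n],\ j\notin E,$$
on $\mathbb R^{dp}$. There are at most $np$ of them, and $\{(i,j):j\notin E,\ i\in Y_j(E)\}$ is a positive set of size at most $nL^2$. By Lemma 2.2, there are at most $p^{dp/2}L^{O(dp)}$ choices for this set. All the $Y_j(E)$ are then known, and Lemma 2.3(b) leaves at most $(2\mathrm eL^2)^{dp}$ choices for the labeling. Finally, $p<2^d$ gives $p^{dp/2}\le p^{mp}2^{dp/2}$. □

The passage from few points to many is a compression argument. Let $F^+$ and $F^-$ be the affine spaces of $d\times p$ matrices with last column zero and top left entry $+1$ and $-1$ respectively. We identify each with $\mathbb R^N$.

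The solutions of (3) form an open set. This set is invariant under positive scaling and under adding one vector to all columns. So every extremal partition has a solution of (3) in $F^+\cup F^-$.

**Proposition 2.5** *For $n\ge N$ we have $e_{p,d}(n)\le2\binom nN\Lambda$.*

*Proof.* For each extremal partition of $A$, choose a solution of (3) in $F^+\cup F^-$. Let $\delta>0$ be the smallest slack in (3) over all these choices. Suppose the solution for $\pi$ lies in $F\in\{F^+,F^-\}$. For $a\in A$, let $K_a$ be the polyhedron of all $C\in F$ with $\langle a,c_{\pi(a)}-c_j\rangle\ge\delta$ for every $j\ne\pi(a)$.

The least point of $\bigcap_aK_a$ satisfies (3), so it determines $\pi$. By Lemma 2.1, this point is determined by $F$, an $N$-subset $B$ of $A$, and the restriction of $\pi$ to $B$. That restriction is a labeling of the score system $f_{aj}=\langle a,\cdot\rangle$, $a\in B$, which has $N\le2dp$ rows. □

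We close the section with the construction for the lower bound. Two parts serve as fixed anchors. The other $p-2$ are placed on a product of $m$ parabolas, in an arbitrary order along each parabola.

**Proposition 2.6** *For $n\ge N$ there is a set of $n$ points in an open linear halfspace of $\mathbb R^d$ with at least $((p-2)!)^m\lfloor n/N\rfloor^N$ extremal $p$-partitions.*

*Proof.* Put $k=p-2$ and $m'=d-m\ge2$. We work in $\mathbb R^{d+1}$ with coordinates $x_0,x_1,\dots,x_m,y_1,\dots,y_{m'}$. Let $\sigma=(\sigma_1,\dots,\sigma_m)$ be any tuple of permutations of $[k]$. When $d$ is odd, we write $x_{m+1}:=x_1$ and $\sigma_{m+1}:=\sigma_1$. Define the following points, whose unlisted coordinates are zero:

- for $j\in[k]$, the point $v_j$ has $x_0=1$, and $x_r=\sigma_r(j)$ and $y_r=\sigma_r(j)^2$ for all $r\in[m']$;
- $v_{p-1}$ has $y_1=1$;
- $v_p$ has $y_2=\dots=y_{m'}=1$;
- the auxiliary point $v_0$ has $x_0=1$ and $y_1=\dots=y_{m'}=\frac12$.

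*The forms.* We define a family $G$ of $N$ linear forms that does not depend on $\sigma$. It contains the $dk$ forms
$$g_{r,t,\eta}=y_r-2tx_r+t^2x_0+\eta\,(x_r-tx_0),\qquad r\in[m'],\ t\in[k],$$
where $\eta\in\{0,\frac12\}$ for $r\le m$, and $\eta=0$ for $r=m+1$. At $v_j$, $j\in[k]$, such a form equals $\xi^2+\eta\xi$, where $\xi=\sigma_r(j)-t$ is an integer. This is zero if $\sigma_r(j)=t$ and positive otherwise. The values at $v_{p-1},v_p$ are $1,0$ if $r=1$, and $0,1$ otherwise. The value at $v_0$ is positive.

The linear forms that vanish at both $v_{p-1}$ and $v_p$ make up a space of dimension $d-1$, which contains $x_0$. Complete $G$ with a basis of this space so close to $x_0$ that its members are positive at $v_0,v_1,\dots,v_k$ for every $\sigma$.

Now $|G|=dk+d-1=N$. For every $\sigma$, each $g\in G$ vanishes at exactly two of $v_1,\dots,v_p$ and is positive at the rest. Denote the two indices by $j(g)<l(g)$.

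*The points.* The form $\phi=y_1+y_2-x_0$ is positive at $v_1,\dots,v_p$ and zero at $v_0$. Write $\bar v\in\mathbb R^d$ for $v$ with the coordinate $x_0$ deleted. Each $g\in G$ has a unique expression
$$g(v)=\gamma_g\,\phi(v)-\langle a_g,\bar v\rangle,\qquad\gamma_g\in\mathbb R,\quad a_g\in\mathbb R^d.$$
Since $g(v_0)>0$, all the $a_g$ lie in the open halfspace $\langle\cdot,\bar v_0\rangle<0$.

Let $C$ have columns $c_j=\bar v_j/\phi(v_j)$. These are distinct, because no two of $v_1,\dots,v_p$ are proportional. We have $\langle a_g,c_j\rangle=\gamma_g-g(v_j)/\phi(v_j)$, so this score is largest exactly for $j=j(g)$ and $j=l(g)$.

*The ties are independent.* We claim that for every $\sigma$ the linear map
$$\mathbb R^{d\times p}\to\mathbb R^G,\qquad Z\mapsto\bigl(\langle a_g,z_{j(g)}-z_{l(g)}\rangle\bigr)_{g\in G}\tag{6}$$
is onto.

The $d-1$ forms with $j(g)=p-1$ are linearly independent by construction. For $j\in[k]$, there are $d$ forms with $j(g)=j$. They too are independent, since modulo $x_0$ they span $x_1,\dots,x_m,y_1,\dots,y_{m'}$. In each of these groups the vectors $a_g$ are also independent. Indeed, a dependence among them would give a nontrivial combination of the forms that is a multiple of $\phi$. That combination vanishes at $v_j$, where $\phi$ does not, so it would be zero.

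We can therefore reach any value of (6) by setting $z_p=0$, solving for $z_{p-1}$, and then solving for each of $z_1,\dots,z_k$. This proves the claim.

*The clusters.* Let $q=\lfloor n/N\rfloor$. Choose $u\in\mathbb R^d$ with $\langle u,c_j-c_l\rangle\ne0$ for all $j\ne l$ and all $\sigma$. Replace each $a_g$ by the cluster $\{a_g+\varepsilon iu:i\in[q]\}$. The $a_g$ are distinct because (6) is onto. So for small $\varepsilon>0$ we obtain $qN$ distinct points of the halfspace.

Given $\sigma$ and numbers $\theta_g\in\{\frac12,\frac32,\dots,q+\frac12\}$, choose $Z$ with
$$\langle a_g,z_{j(g)}-z_{l(g)}\rangle=-\theta_g\langle u,c_{j(g)}-c_{l(g)}\rangle\qquad(g\in G).$$
Under $C+\varepsilon Z$, the scores of $j(g)$ and $l(g)$ at $a_g+\varepsilon iu$ differ by
$$\varepsilon\,(i-\theta_g)\langle u,c_{j(g)}-c_{l(g)}\rangle+\varepsilon^2i\,\langle u,z_{j(g)}-z_{l(g)}\rangle .$$
For small $\varepsilon$, all other scores at this point stay below these two. There are finitely many pairs $(\sigma,\theta)$, so one $\varepsilon$ serves for all of them. We obtain an extremal partition that splits the cluster of $g$ between $j(g)$ and $l(g)$ at position $\theta_g$.

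For each $\sigma$, keep the $q^N$ partitions in which every cluster sends at least one point to $j(g)$. Such a partition determines $\sigma$, since the only part in $[k]$ that meets the cluster of $g_{r,t,0}$ is $\sigma_r^{-1}(t)$. This gives $(k!)^mq^N$ extremal partitions.

Finally, add further points of the halfspace to reach $n$. Each extremal partition extends to the larger set, by perturbing its solution of (3). □

*Proof of Theorem 1.1.* The upper bound follows from Theorem 2.4 and Proposition 2.5. For the lower bound, apply Proposition 2.6 with the estimates
$$(p(p-1))^m\le2^{dp},\qquad\lfloor n/N\rfloor^N\ge(2\mathrm e)^{-N}\binom nN,\qquad4\mathrm e<11.\quad\square$$

## 3 Consequences

We keep the assumptions $d\ge3$ and $p\ge2$, and assume $n\ge N$ throughout.

**Corollary 3.1** *For every fixed $d\ge3$, uniformly in $p\ge2$ and $n\ge N$,*
$$2^{-O_d(p)}\,\frac{n^{d(p-1)-1}}{(p!)^{\lceil d/2\rceil}}\ \le\ e_{p,d}(n)\ \le\ 2^{O_d(p)}\,\frac{n^{d(p-1)-1}}{(p!)^{\lceil d/2\rceil}}.$$

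*Proof.* We have $(n/N)^N\le\binom nN\le(\mathrm en/N)^N$ and $p\le N\le dp$. The numbers $N^N$, $p^N$, $p^{dp}$ and $(p!)^d$ agree up to factors $2^{O_d(p)}$. So $M$ agrees with $n^N/(p!)^{\lceil d/2\rceil}$ up to such a factor. Now apply Theorem 1.1 with $L\le d$. □

Combining this count with the algorithm of Fukuda, Onn and Rosta (2003) would cost an extra factor polynomial in the input size. The next algorithm avoids that factor. Comparisons and operations on indices count as arithmetic operations.

**Corollary 3.2** *There is a deterministic algorithm which, given a set $A$ of $n\ge N$ nonzero points in $\mathbb R^d$, generates a sequence of matrices $A^\pi$ that includes every vertex of $\mathcal P_A^p$, using $L^{O(dp)}M$ arithmetic operations. For fixed $d\ge3$ this is $2^{O_d(p)}n^N/(p!)^{\lceil d/2\rceil}$.*

The sequence may also contain repetitions and matrices that are not vertices.

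*Proof.* Let $A=\{a_1,\dots,a_n\}$, and append the unit vectors as auxiliary points $a_{n+1},\dots,a_{n+d}$. We use the score system
$$f_{ij}(z)=\langle a_i,z\rangle+\varepsilon^{(i-1)p+j},$$
where $\varepsilon>0$ is sufficiently small and is handled symbolically. Everything below is done for both $F=F^+$ and $F=F^-$.

Consider any system of equations $f_{ij}(c_j)=f_{ik}(c_k)$ in which the pairs $\{j,k\}$ of each row form a forest. Then
$$\text{the system is either inconsistent on }F\text{ or linearly independent on }F.\tag{7}$$
Otherwise one of finitely many nonzero polynomials would vanish at $\varepsilon$.

For a set $S\subseteq[n+d]$ containing the auxiliary rows, let
$$R_S=\{(C,h)\in F\times\mathbb R^S:\ f_{ij}(c_j)\le h_i\ \text{ for all }i\in S,\ j\in[p]\}.$$
This polyhedron has dimension $N+|S|$. It is pointed because of the auxiliary rows, and simple by (7). Call $S$ *small* if it consists of the auxiliary rows and exactly $N-2$ others.

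*Vertices of $R_S$.* We claim that $R_S$ has at most $(2\mathrm e)^{2dp}\Lambda$ vertices when $S$ is small. A vertex is determined by its $N+|S|\le2dp$ tight pairs $(i,j)$, of which $k_i\ge1$ lie in row $i$. There are at most $2^{2dp}$ vectors $(k_i)$. Fix one.

Form a score system with $k_i$ copies of row $i$. Add to each of its functions an independent random constant, uniform in a tiny interval. At the matrix $C$ of a vertex with these multiplicities, the winners in the copies of row $i$ are independent and uniform among the $k_i$ tight parts. So with probability $\prod_ik_i!/k_i^{k_i}\ge\mathrm e^{-2dp}$, the resulting labeling displays all the tight pairs. Vertices for which this happens give distinct labelings. Taking expectations proves the claim.

*The algorithm.* For every small $S$, do the following.

1. Move from a feasible point of $R_S$ to a vertex. List all vertices by searching the graph of $R_S$ with simplex pivots.
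2. At each vertex, delete two tight pairs in every possible way. Keep the remaining set $T$ of pairs if it still meets every row of $S$. Eliminating $h$ from the equations of $T$ leaves $N-2$ independent equations, which define a plane $\Pi\subseteq F$.
3. On $\Pi$, construct the arrangement of the lines $f_{ij}(c_j)=f_{ik}(c_k)$, for $i\notin S$ and $j<k$. By (7), each such equation defines a line or the empty set, and the lines are distinct.
4. Traverse the regions of this arrangement. Maintain the winner of every row $i\notin S$, and the part sums of the corresponding points. Crossing an edge exchanges two consecutive scores in one row, so an update takes $O(d)$ operations.
5. In each region, assign the rows of $S$ to parts in all ways allowed by $T$. There are at most $2^{2dp}$ of these. Output the resulting matrices $A^\pi$, ignoring the auxiliary points.

*Correctness.* Let $\pi$ be extremal. For one of the two choices of $F$, it has a solution $C\in F$ of (3) under which the auxiliary points also have unique winners. For small $\varepsilon$ the perturbed scores have the same winners. The $n+d$ winning pairs define an $N$-dimensional face of $R_{[n+d]}$.

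This face is pointed and $N\ge2$, so it has a two-dimensional face. Let $(C',h')$ lie in the relative interior of the latter. Exactly $N-2$ further pairs are tight at this point. Choose a small $S$ containing their rows, and let $T$ be the set of all pairs tight at $(C',h')$ in the rows of $S$.

Then $|T|=N+|S|-2$, so $T$ defines a two-dimensional face of $R_S$. That face has a vertex, so Step 2 finds $T$. The plane $\Pi$ contains $C'$, and near $C'$ every row $i\notin S$ has the unique winner $\pi(a_i)$. Thus Steps 4 and 5 produce $A^\pi$.

*Cost.* An arrangement of $k$ lines can be constructed in $O(k^2)$ steps, each involving boundedly many lines (Edelsbrunner, O'Rourke and Seidel (1986)). Here $k\le np^2$. In these steps and in the pivots, every quantity depending on $\varepsilon$ is a polynomial with $(dp)^{O(1)}$ terms, whose sign is that of its lowest term. So each step or pivot costs $(dp)^{O(1)}$ operations. The total is at most
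$$2^{O(dp)}\,\Lambda\binom n{N-2}n^2\ \le\ 2^{O(dp)}\,\Lambda\binom nN,$$
and Theorem 2.4 finishes the proof. □

**Corollary 3.3** *The $p$-partition problem for $n\ge N$ nonzero points in $\mathbb R^d$, with a convex objective presented by an evaluation oracle, can be solved deterministically with $L^{O(dp)}M$ arithmetic operations and queries. Every deterministic algorithm needs at least $11^{-dp}M-1$ queries in the worst case. For fixed $d\ge3$, the deterministic complexity is therefore $n^N/(p!)^{\lceil d/2\rceil}$ up to a factor $2^{O_d(p)}$.*

*Proof.* Query the oracle on each matrix generated in Corollary 3.2. The best of them is optimal, since the sequence includes all vertices. To obtain its partition, rerun the algorithm up to that matrix.

The lower bound is the adversary argument indicated by Onn and Schulman. Let $A$ attain $e_{p,d}(n)$, and answer all queries according to the convex function $\psi_0=\operatorname{dist}(\cdot,\mathcal P_A^p)$. Suppose the algorithm stops after fewer than $e_{p,d}(n)-1$ queries. Then some vertex $v$ is neither a queried point nor the matrix of the output.

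Take an affine function $\ell$ that is positive at $v$, and negative at the matrix of the output and at all queried points of $\mathcal P_A^p$. For small $\varepsilon>0$, the convex function $\max\{\psi_0,\varepsilon\ell\}$ agrees with all the answers, and the output is not optimal for it. Now apply Theorem 1.1 and Corollary 3.1. □

Finally, consider a set $B$ of points in $\mathbb R^{d-1}$. A partition of $B$ is a *power partition* if there are sites $z_j$ and weights $\omega_j$ such that, for every $b\in B$, the index $\pi(b)$ is the unique minimizer of $\|b-z_j\|^2-\omega_j$. In the *shaped partition problem* of Hwang, Onn and Rothblum (1999), the *shape* $(|\pi_1|,\dots,|\pi_p|)$ must lie in a given nonempty set of shapes. The link between these notions is known; see Barnes, Hoffman and Rothblum (1992) and Aurenhammer, Hoffmann and Aronov (1998).

**Corollary 3.4** *For $n\ge N$, the maximum number of power partitions of $n$ points in $\mathbb R^{d-1}$ into $p$ parts lies between $11^{-dp}M$ and $L^{\beta dp}M$. The shaped partition problem for $n$ distinct points in $\mathbb R^{d-1}$, with the convex objective and the set of shapes presented by oracles, can be solved with $L^{O(dp)}M$ arithmetic operations and queries.*

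*Proof.* Let $A=\{(b,1):b\in B\}$. Minimizing $\|b-z_j\|^2-\omega_j$ is the same as maximizing $\langle(b,1),(2z_j,\omega_j-\|z_j\|^2)\rangle$. By (3), the power partitions of $B$ are exactly the extremal partitions of $A$. This gives the upper bound.

For the lower bound, take the set of Proposition 2.6. A linear change of coordinates and a positive scaling of each point make all last coordinates equal to $1$, without affecting which partitions satisfy (3). If some points now coincide, replace the repetitions by new points. This does not decrease the count.

For the shaped problem, some optimal $\pi$ has $B^\pi$ a vertex of the convex hull of the matrices of partitions of its own shape. Let $\langle C,\cdot\rangle$ be maximized over that hull only at $B^\pi$. Any other partition of the same shape differs from $\pi$ by disjoint cyclic exchanges, each among distinct parts. Since the points are distinct, each exchange changes $B^\pi$, and so strictly lowers $\langle C,\cdot\rangle$.

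Thus $\pi$ is the unique optimum of a transportation problem. By strict complementary slackness, there are numbers $\gamma_j$ such that $\pi(b)$ uniquely maximizes $\langle b,c_j\rangle+\gamma_j$ for every $b$. Hence $\pi$ is an extremal partition of $A$. The last row of $A^\pi$ is the shape of $\pi$, so it suffices to run Corollary 3.2 on $A$ and keep the best matrix of admissible shape. □
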